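# From Constraints to Resampling: One Exact Bootstrap for Markov Chains, Reliability and Simulation, with an Extension to Label Shift

Claude

*Autonomous unpublished manuscript*

**Abstract.** Finite-sample inference for a function of estimated probabilities usually propagates simultaneous confidence intervals through the function. The bootstrap gives shorter intervals, but its guarantee is asymptotic. We construct a padded bootstrap that has both advantages. Each replicate receives a few random pseudo-counts, chosen without reference to the target. Its quantiles are valid upper confidence bounds for every increasing target that is quasiconvex in the log-probabilities. These include the reliability of any system, the value of any finite Markov chain or decision process with nonnegative rewards, and the expected output of any nonnegative simulation. Validity holds for all sample sizes, levels, numbers of inputs and numbers of replicates, without smoothness. At regular points the bound is the Wald bound up to $O_P(1/n)$. The amount of padding is necessary up to a squared logarithm. Combined with matrix constraints, the same principle gives exact, asymptotically Wald intervals for importance weights under label shift, with no assumption on the confusion matrix needed for validity.

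## 1 Introduction

Importance weights under label shift solve a linear system whose coefficients are multinomial probabilities [1]. The value of a Markov chain has the same form, and system reliability and simulation output are more general functions of such probabilities. In each case, sampling error must be carried through a nonlinear computation.

One approach encloses every probability in an interval and propagates the intervals. For label shift, Si et al. [2] use Gaussian elimination. Li, Han and Ma [3] compute the propagated region exactly, by matrix constraints and linear programming (MaC-LP). Even exact propagation pays for a union bound, and it adds errors linearly although they accumulate in quadrature. The bootstrap avoids both losses, but [3] sets it aside because it has no finite-sample guarantee.

This dilemma is old in reliability [4, 5]. General exact methods maximize tail probabilities over all nuisance parameters, which quickly becomes infeasible [6]. For a single bounded mean, it was resolved by the recent proof of Gaffke's conjecture [7, 8]. To our knowledge, no resampling rule was known to be both exact and asymptotically efficient for all systems, or for all Markov chains.

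We give one rule that covers all of these models. A replicate cannot be an exact copy of the sampling error, because the true parameter is unknown. It can, however, be enlarged until it dominates such a copy. The enlargement is of second order and depends only on the replicate's own noise. Our contributions are as follows.

- **A universal exact bootstrap.** One explicit replicate is valid for every positive target, as defined below. It needs no derivative bound, union bound or nuisance optimization (Theorem 3.4).
- **Signed systems.** Matrix constraints extend the principle to general vector targets, including label shift with a singular confusion matrix (Theorem 3.5).
- **Tightness.** The bounds match the Wald bound up to $O_P(1/n)$, and the padding is nearly minimal. No rule that outputs probability vectors has the universal guarantee (Theorems 3.7 and 3.8).
- **Consequences for label shift.** The intervals are asymptotically shorter than those of MaC-LP, by a factor that can reach order $\sqrt{K\log K}$ for $K$ classes. They also give exact PAC prediction sets (Corollaries 3.9 and 3.10).

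Related work is discussed in Appendix A, and all proofs are in Appendix B.

## 2 Problem formulation and our goal

**Basic notation.** We observe $J$ independent multinomial samples. Sample $s$ has size $n_s\ge1$ and $d_s\ge2$ cells. The index $j$ runs over the cells of all samples. Cell $j$ has probability $p_j\ge0$ and count $X_j$, and $n_j$ is the size of its sample. Put $\hat p_j=X_j/n_j$ and $\lambda_j=n_jp_j$. Products, powers and inequalities between vectors are coordinatewise. We write $\zeta_\alpha=\Phi^{-1}(1-\alpha)$. All functions are Borel measurable.

**Positive targets.** A function $F$ from the nonnegative orthant to $[0,\infty]$ is a *positive target* if it is nondecreasing and
$$F(x^t y^{1-t})\le\max\{F(x),F(y)\}\qquad(0<t<1).$$
By Hölder's inequality, every power series with nonnegative coefficients is a positive target. So is every supremum of positive targets. This gives the following examples.

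1. *Simulation.* An algorithm draws adaptively from the $J$ distributions, halts almost surely, and returns a nonnegative number. Summing over its transcripts writes its expected output as such a power series. The reliability and the failure probability of any system of independent components are special cases.
2. *Markov chains.* Let the entries of $A(x)$ and $b(x)$ be polynomials with nonnegative coefficients. Each coordinate of $\sum_{t\ge0}A^tb$, the minimal nonnegative solution of $v=b+Av$, is a positive target. This covers hitting probabilities and discounted or total rewards.
3. *Optimal control.* The optimal value of a finite Markov decision process with nonnegative rewards, fully or partially observed, is a supremum of such series over policies.

The power series also defines $F$ off the probability simplices. For a simulation with output in $[0,1]$, a lower bound follows from an upper bound for one minus the output.

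**Importance weights under label shift.** The source $P$ and target $Q$ share their class-conditional distributions, and each of the $K$ classes has positive source probability. For a fixed classifier $g$, let $C^*_{ik}=P(g=i,Y=k)$ and $q^*_i=Q(g=i)$. The weights $\omega^*_k=Q(Y=k)/P(Y=k)$ satisfy $C^*\omega^*=q^*$. A labeled source sample of size $m$ and an unlabeled target sample of size $n$ give two multinomials. The weights are not positive targets, because inversion involves subtraction.

**Our goal: exact coverage at the asymptotic length.** We call a bound *exact* if its coverage is at least $1-\alpha$ for all parameters and sample sizes. We seek exact bounds that are computed by resampling and agree with the Wald bound in regular large samples.

## 3 Finite-sample uncertainty quantification by resampling

### 3.1 Preparation: a common noise for data and replicates

For each sample, fix a full binary tree of depth at most $\lceil\log_2d_s\rceil$ whose leaves are its cells. A noise vector $z$ has one real coordinate per internal node, and $Z$ denotes a standard normal noise vector.

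For a non-root node $v$, let $z_v$ be its parent's coordinate if $v$ is a left child, and minus that coordinate otherwise. Let $\bar v$ be the sibling of $v$. Let $\mathrm{path}(j)$ consist of the non-root nodes leading to $j$, including $j$, and put $h_j=|\mathrm{path}(j)|$.

For a vector $\mu\ge0$ indexed by cells, let $\mu_v$ be its sum over the leaves below $v$. Define
$$G_j(\mu,z)=\sum_{v\in\mathrm{path}(j)}z_v\,\frac{\mu_j}{\mu_v}\sqrt{\frac{\mu_v\mu_{\bar v}}{\mu_v+\mu_{\bar v}}},\qquad \rho_j(z)=\sum_{v\in\mathrm{path}(j)}\Big(1+\frac{|z_v|}{\sqrt2}\Big),$$
with $G_j=0$ if $\mu_j=0$. Given the data, $G(X,Z)$ is centered Gaussian with the estimated multinomial covariance. It is therefore the usual Gaussian bootstrap fluctuation.

**Lemma 3.1.** For every $p$ there is a map $z\mapsto X(z)$ such that $X(Z)$ has the law of the data and, for all $j,z,z'$ and $\mu\ge0$:

- (a) $|\sqrt{X_j(z)}-\sqrt{\lambda_j}|\le\rho_j(z)$;
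- (b) $|X_j(z)-\lambda_j-G_j(\lambda,z)|\le\rho_j(z)^2$;
- (c) $|G_j(\mu,z')|\le\sqrt{2\mu_j}\,\rho_j(z')$;
- (d) $|G_j(X(z),z')-G_j(\lambda,z')|\le3\sqrt2\,\rho_j(z)\rho_j(z')$.

A *replicate* is a function $R(X,z')$. Draw $Z_1,\dots,Z_B$ independently of each other and of the data. Let $\mathsf Q_\alpha[R]$ be the $\lfloor\alpha(B+1)\rfloor$-th largest of the values $R(X,Z_b)$, or $+\infty$ if that integer is zero. For $B=\infty$, let it be the $(1-\alpha)$-quantile of $R(X,Z)$ given $X$.

**Lemma 3.2.** Let $S(X)$ be real valued. Suppose a measurable total preorder $\succeq$ on noise vectors satisfies
$$z'\succeq z\quad\Longrightarrow\quad R(X(z),z')\ge S(X(z)).$$
Then $\mathbb P\{\mathsf Q_\alpha[R]\ge S(X)\}\ge1-\alpha$ for all $\alpha\in(0,1)$ and $1\le B\le\infty$.

The preorder may depend on the unknown $p$, since it is never computed.

### 3.2 The padded bootstrap

Define the padded replicate
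$$\boxed{\ \tilde p_j(X,z')=\frac1{n_j}\left[X_j-G_j(X,z')+\rho_j(z')^2\Big(5+\frac{\rho_j(z')}{h_j}\Big)^2\right].\ }\tag{1}$$
It is positive and takes time linear in the number of cells. We do not renormalize it.

**Theorem 3.3.** For every $p$ there are real functions $\varphi_j$ such that, for all $j,z,z'$,
$$\tilde p_j(X(z),z')\ \ge\ p_j\exp\{\varphi_j(z')-\varphi_j(z)\}.$$

The right side is what resampling would produce in an exact scale model, where one observes $pe^{-\varphi(Z)}$ and divides by an independent copy of the error. The inequality has no exceptional event, so it can be used for any number of cells at no cost in level. This yields our main result.

**Theorem 3.4.** For every positive target $F$, all $J,n_s,d_s,p$, every $\alpha\in(0,1)$ and every $1\le B\le\infty$,
$$\mathbb P\big\{F(p)\le\mathsf Q_\alpha[F(\tilde p)]\big\}\ge1-\alpha .$$

For example, evaluate a Markov decision process at 19 padded replicates of its transition probabilities. The largest optimal value is an exact 95% upper bound, whatever the horizon and the number of states. The target may be nondifferentiable, and its derivatives may be unbounded.

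### 3.3 Signed systems: resampling with matrix constraints

Theorem 3.4 cannot hold for arbitrary targets. For $F(x)=-(x_1-x_2)^2$ and $p=(1/2,1/2)$, almost every replicate falls below $F(p)$. For signed targets we therefore let the correction depend on local curvature.

Let $\Theta(x)$ be the set of target values compatible with a parameter $x$, in a finite-dimensional normed space. Assume that $\Theta(x)\subset\{f(x)\}$ on an open set $\mathcal D$ where $f$ is twice continuously differentiable. We do not assume $p\in\mathcal D$. Let $\hat\theta$ be any estimate that equals $f(\hat p)$ when $\hat p\in\mathcal D$. Let $\ell$ be a fixed real 1-Lipschitz function, such as a signed coordinate or a norm.

Give the parameter space the norm $\|x\|=\max_s\sum_{j\text{ in sample }s}|x_j|$. Let $M(x,t)$ be the supremum of $\max(\|Df\|,\|D^2f\|)$ on the closed ball of radius $t$ about $x$. Set $M=\infty$ if that ball is not contained in $\mathcal D$. Let $\bar M\ge M$ be any upper bound.

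For a noise vector $z'$, put
$$\bar\rho(z')=\max_j\rho_j(z'),\qquad r(z')=\bar\rho(z')\max_s\sqrt{d_s/n_s},\qquad W_j(\mu,z')=G_j(\mu,z')/n_j .$$
Define a linear replicate, a correction and a constraint bound:
$$\hat L=\ell\big(Df(\hat p)\,W(X,z')\big),\qquad I=12\,r(z')^2\,\bar M\big(\hat p,8r(z')\big),$$
$$U=\sup\Big\{\ell(\hat\theta-\theta):\ \theta\in\Theta(x),\ x\ge0,\ \big|\sqrt{n_jx_j}-\sqrt{X_j}\big|\le2\bar\rho(z')\text{ for all }j\Big\}.$$
The replicate raises $\hat L$ toward $U$, by at most $I$:
$$R=\min\{\hat L+I,\ \max(\hat L,U)\}\ \text{ if }\hat p\in\mathcal D,\qquad R=U\ \text{ otherwise.}\tag{2}$$

**Theorem 3.5.** For all $J,n_s,d_s,p,\alpha,B$ and every $\theta^*\in\Theta(p)$,
$$\mathbb P\big\{\ell(\hat\theta-\theta^*)\le\mathsf Q_\alpha[R]\big\}\ge1-\alpha .$$

Each replicate sets its own localization radius. No part of $\alpha$ is spent on a preliminary confidence region or a test of invertibility.

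**Corollary 3.6.** For label shift, take $f(C,q)=C^{-1}q$ with the $\ell_1$ norm and $\Theta(C,q)=\{\omega\ge0:C\omega=q\}$. With $\kappa=\|\hat C^{-1}\|_{1\to1}$, one may use
$$\bar M(\hat p,t)=16\kappa^2(1+\|\hat\omega\|_1)\ \text{ if }\kappa t\le1/2,\qquad \bar M=\infty\ \text{ otherwise.}$$
The choices $\ell(v)=\pm v_k$ give exact bounds for $\omega_k^*$, and $\ell(v)=\|v\|_\infty$ gives an exact simultaneous region. This holds for every $C^*$, including singular ones.

The constraints in $U$ form a box $[\underline C,\overline C]\times[\underline q,\overline q]$. By [3], the compatible weights are exactly $\{\omega\ge0:\overline C\omega\ge\underline q,\ \underline C\omega\le\overline q\}$. Thus $U$ is computed by MaC-LP.

### 3.4 Analysis: length and minimal padding

**Theorem 3.7.** Fix $J,d_s,p,\alpha$, take $B=\infty$, and let all $n_s$ grow in proportion to $n$. Consider either

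- the bound $\mathsf Q_\alpha[F(\tilde p)]$, with $H=F$; or
- the bound $\hat\theta+\mathsf Q_\alpha[R]$, with scalar $H=f$, $\ell(t)=-t$, and $\bar M$ bounded near $(p,0)$.

Suppose $H$ agrees near $p$ with a $C^2$ function on an open set, and that
$$\sigma^2(x)=\sum_s n_s^{-1}\operatorname{Var}_{j\sim x^{(s)}}\{\partial_jH(x)\}$$
is positive at $p$, where $x^{(s)}$ is the block of sample $s$. Then the bound equals
$$H(\hat p)+\zeta_\alpha\,\sigma(\hat p)+O_P(1/n).$$

For a sample with $d$ cells and size $n$, the expected extra mass in (1) satisfies
$$\mathbb E\sum_j\tilde p_j-1\le\frac{123\,d\lceil\log_2d\rceil^2}{n}.\tag{3}$$
Series systems alone force nearly this much.

**Theorem 3.8.** Fix $n$, $d$ and a finite $B$. Consider any randomized rule that maps a multinomial sample to $\tilde p\in[0,\infty)^d$. Apply it independently to $J$ samples with common parameter $p$, and repeat this $B$ times. Suppose that for every $p$ and $j$,
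$$\inf_J\ \mathbb P\Big\{\max_{b\le B}\prod_{s=1}^J\tilde p^{(s)}_{b,j}\ge p_j^J\Big\}>0 .$$
Then
$$\sup_p\ \mathbb E\sum_j\tilde p_j-1\ \ge\ \frac{2d-3}{6(n+d)}.$$

In particular, Efron's bootstrap, the Bayesian bootstrap and every fixed Dirichlet posterior have worst-case coverage zero over positive targets, for each finite $B$.

We next compare with MaC-LP, run as in [3] with Clopper–Pearson intervals of error $\delta'=\delta/(K^2+K)$.

**Corollary 3.9.** Let $C^*$ be invertible with positive entries, let $\omega^*>0$, and let $m,n$ grow proportionally. Let $a$ be row $k$ of $C^{*-1}$, and put
$$\sigma_k^2=\frac{\operatorname{Var}_P(a_g\,\omega^*_Y)}m+\frac{\operatorname{Var}_Q(a_g)}n,\qquad s_k=\sum_{i,l}|a_i|\omega_l^*\sqrt{\frac{C^*_{il}(1-C^*_{il})}m}+\sum_i|a_i|\sqrt{\frac{q^*_i(1-q^*_i)}n}.$$
Form the interval for $\omega_k^*$ from Corollary 3.6, with $\alpha=\delta/2$ on each side and $B=\infty$. The MaC-LP length divided by its length is at least
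$$\frac{\zeta_{\delta'/2}}{\zeta_{\delta/2}}\cdot\frac{s_k}{\sigma_k}-o_P(1),\qquad\text{where }s_k\ge\sigma_k .$$
For $C^*=(\mathrm{Id}+\mathbf{11}^\top/K)/(2K)$, $\omega^*=\mathbf 1$, $m=n$ and fixed $\delta$, this factor is at least of order $\sqrt{K\log K}$.

### 3.5 Downstream task: finite-sample prediction sets

Let $\eta(x,y)\in[0,1]$ be a fixed nonconformity score. The set $\{y:\eta(x,y)\le\tau\}$ has target miscoverage
$$\theta(\tau)=\sum_k\omega_k^*\,P(Y=k,\eta>\tau).$$
This is a function of the source cells $(g,Y,1\{\eta>\tau\})$ and the target cells $g$, and it is smooth wherever $C$ is invertible. Let $\bar\theta(\tau)$ be its upper bound from Theorem 3.5, using the same noise for every $\tau$. Define
$$\hat\tau=\inf\{\tau\in[0,1]:\bar\theta(\tau')\le\epsilon\text{ for all }\tau'\in[\tau,1)\}.$$

**Corollary 3.10.** Under label shift, $\mathbb P\{\theta(\hat\tau)\le\epsilon\}\ge1-\alpha$ for all $m,n$ and every classifier.

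## 4 Discussion

For multinomial inputs, exact coverage does not require a confidence region that contains all the input probabilities. A second-order change to the bootstrap suffices, and for positive targets the same change always works.

The results have limitations. The constants in (1) and (2) are large, so interval methods may be shorter in small or moderate samples, and we report no experiments. The length results concern a fixed model, and for label shift they concern the confusion-matrix data only. Theorem 3.4 bounds optimal values from above, but not from below. Sample sizes must be fixed in advance. Finally, a factor $\log^2d$ separates (3) from Theorem 3.8 when $d\le n$.

## References

[1] Z. Lipton, Y.-X. Wang, A. Smola. Detecting and correcting for label shift with black box predictors. ICML, 2018.

[2] W. Si, S. Park, I. Lee, E. Dobriban, O. Bastani. PAC prediction sets under label shift. arXiv:2310.12964.

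[3] M. Li, K. Han, Y. Ma. From matrix inversion to constraints: provably tighter confidence regions for importance weights in label shift. arXiv:2609.14802.

[4] R. Buehler. Confidence intervals for the product of two binomial parameters. JASA, 1957.

[5] J. Myhre, S. Saunders. On confidence limits for the reliability of systems. Ann. Math. Statist., 1968.

[6] M. Sachs, E. Gabriel, M. Fay. Improved small-sample inference for functions of parameters in the k-sample multinomial problem. arXiv:2406.19141.

[7] N. Vlassis, P. Thomas. Preprint proving Gaffke's conjecture, 2026.

[8] J. Ming, A. Ramdas, Y. Shen, R. Wang, I. Waudby-Smith. A triply efficient finite-sample confidence interval for bounded means. arXiv:2607.18661.

[9] Z. Li. Certified computation of Buehler confidence limits for system reliability. arXiv:2611.00711.

[10] R. Berger, D. Boos. P values maximized over a confidence set for the nuisance parameter. JASA, 1994.

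[11] J.-M. Dufour. Monte Carlo tests with nuisance parameters. J. Econometrics, 2006.

[12] M. Fay, M. Proschan, E. Brittain. Combining one-sample confidence procedures for inference in the two-sample case. Biometrics, 2015.

[13] D. Bayer, M. Fay, B. Graubard. Confidence intervals for prevalence estimates from complex surveys with imperfect assays. arXiv:2205.13494.

[14] S. Arlot, G. Blanchard, E. Roquain. Some nonasymptotic results on resampling in high dimension, I. Ann. Statist., 2010.

[15] B. Hao, Y. Abbasi-Yadkori, Z. Wen, G. Cheng. Bootstrapping upper confidence bound. arXiv:1906.05247.

[16] I. Pavlov. Confidence bounds for convex functions of many unknown parameters. Theory Probab. Appl. 25, 1981.

[17] J. Komlós, P. Major, G. Tusnády. An approximation of partial sums of independent RV's, and the sample DF, I. Z. Wahrsch. Verw. Gebiete, 1975.

[18] A. Zubkov, A. Serov. A complete proof of universal inequalities for the distribution function of the binomial law. Theory Probab. Appl. 57, 2013.

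[19] J. Kingman. A convexity property of positive matrices. Quart. J. Math., 1961.

## Appendix A. Details of related work

**Exact inference with nuisance parameters.** Buehler limits and their relatives search over the parameter space [4, 6, 9, 11]. Berger and Boos [10] restrict the search to a confidence region and pay its error probability. For one smooth target with known derivative bounds, that device can also give first-order efficiency. Theorem 3.4 needs no such bounds, and Theorem 3.5 removes the payment.

**Resampling.** Melded intervals propagate Clopper–Pearson distributions through a function [12]. They have been applied to binary prevalence correction, with coverage assessed by simulation [13]. Gaffke's bound is exact and efficient for a mean [7, 8]. Second-order corrections to bootstrap quantiles for means appear in [14, 15], where they come from concentration inequalities and a split of the level. Ours is applied to each replicate before the quantile is taken.

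**Borrowed tools.** The counting in Lemma 3.2 is the classical Monte Carlo test argument; see [11]. The tree coupling is that of [17], with the binomial inequality of [18]. Using quasiconvexity to avoid a union bound goes back to Pavlov [16]. Log-convexity of positive series is classical; see [19]. The new steps are the pathwise inequality of Theorem 3.3 and the ordering behind Theorem 3.5.

## Appendix B. Proofs

### B.1 Proof of Lemma 3.1

**One binomial.** Let $V$ be the $\Phi(z)$-quantile of $\mathrm{Bin}(N,\pi)$, and put $\beta=1+|z|/\sqrt2$. We claim that
$$|\sqrt V-\sqrt{N\pi}|\le\beta,\qquad|V-N\pi-z\sqrt{N\pi(1-\pi)}|\le\beta^2,\tag{4}$$
and that the same holds for $(N-V,1-\pi,-z)$. The cases $N=0$ and $\pi\in\{0,1\}$ are immediate.

Otherwise, for $y\in[0,N]$ put
$$w(y)=\operatorname{sign}(y-N\pi)\sqrt{2N\,\mathrm{kl}(y/N,\pi)},$$
where kl is binary relative entropy. The inequality of Zubkov and Serov [18] gives
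$$\Phi(w(k))\le\mathbb P\{\mathrm{Bin}(N,\pi)\le k\}\le\Phi(w(k+1)),\qquad 0\le k<N .$$
(The two endpoint inequalities follow from $\Phi(-t)\le e^{-t^2/2}$.) Let $y$ solve $w(y)=z$, or be the nearest endpoint if $z$ is outside the range of $w$. Then $|V-y|\le1$ and $|w(y)|\le|z|$.

Relative entropy dominates the sum of squared differences of root probabilities. Hence $|\sqrt y-\sqrt{N\pi}|\le|z|/\sqrt2$, and likewise for $N-y$. This proves the first inequality for both outcomes.

For the second, put $\nu(t)=t(N-t)/N$, $\nu_0=\nu(N\pi)$ and $\Delta=y-N\pi$. It suffices to show $|\Delta-z\sqrt{\nu_0}|\le z^2/2$. If $w(y)=z$, Taylor's formula gives
$$\Delta=z\sqrt{\bar\nu},\qquad\frac1{\bar\nu}=\int_0^1\frac{2(1-t)}{\nu(N\pi+t\Delta)}\,dt .$$
The function $\nu$ is 1-Lipschitz, and a harmonic mean lies between the minimum and the arithmetic mean. So $\nu_0-|\Delta|\le\bar\nu\le\nu_0+|\Delta|/3$. Therefore
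$$|\Delta-z\sqrt{\nu_0}|=\frac{|z|\,|\bar\nu-\nu_0|}{\sqrt{\bar\nu}+\sqrt{\nu_0}}$$
is at most $z^2/3$ if $\bar\nu\ge\nu_0$, and at most $z^2/2$ otherwise.

If $z<w(0)$, then $y=0$ and $N\pi\le z^2/2$. In that case $\Delta-z\sqrt{\nu_0}=|z|\sqrt{\nu_0}-N\pi\in[-z^2/2,z^2/4]$. The case $z>w(N)$ is symmetric. This proves (4).

**The tree.** Give each root its sample size. If a node $u$ has count $X_u$, give its left child $v$ the $\Phi(z_v)$-quantile of $\mathrm{Bin}(X_u,\lambda_v/\lambda_u)$, and give its right child the remainder. Nodes with $\lambda_u=0$ have count zero, and (a) and (b) are trivial below them. The resulting $X(Z)$ is multinomial.

Extend $G$ and $\rho$ to all nodes by the same formulas. For either child $v$ of $u$, with $\pi=\lambda_v/\lambda_u$,
$$G_v(\lambda,z)=\pi G_u(\lambda,z)+z_v\sqrt{\lambda_u\pi(1-\pi)}.$$
The centered counts obey the same recursion with uncorrelated innovations of the same variances. This verifies the covariance stated in Section 3.1.

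We prove (a) and (b) by induction from the root. Write $\beta_v=1+|z_v|/\sqrt2$ and $e_v=X_v-\lambda_v-G_v(\lambda,z)$. By (4),
$$|\sqrt{X_v}-\sqrt{\lambda_v}|\le\beta_v+\sqrt\pi\rho_u\le\rho_v,$$
$$|e_v|\le\beta_v^2+\pi|e_u|+\tfrac12|z_v|\,|\sqrt{X_u}-\sqrt{\lambda_u}|\le(\beta_v+\rho_u)^2=\rho_v^2 .$$

**The coefficients.** The coefficient of $z_v$ in $G_j(\mu,z)$ is $\gamma(\sqrt{\mu_j},\sqrt{\mu_v},\sqrt{\mu_{\bar v}})$, where
$$\gamma(a,b,c)=\frac{a^2c}{b\sqrt{b^2+c^2}}\quad\text{on the convex cone }0\le a\le b,\ c\ge0 .$$
We have $0\le\gamma\le a$, so $\gamma$ extends continuously to $b=0$. Since $\sum_{v\in\mathrm{path}(j)}|z'_v|\le\sqrt2\rho_j(z')$, part (c) follows.

Put $\sin\vartheta=c/\sqrt{b^2+c^2}$ with $\vartheta\in[0,\pi/2]$. Differentiation and $a\le b$ give
$$|\partial_a\gamma|\le2\sin\vartheta,\qquad|\partial_b\gamma|\le\sin\vartheta\,(1+\cos^2\vartheta),\qquad|\partial_c\gamma|\le\cos^3\vartheta .$$
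These bounds sum to $3\sin\vartheta+\cos^2\vartheta(\sin\vartheta+\cos\vartheta)$. This is at most 3, because $(1+\sin\vartheta)(\sin\vartheta+\cos\vartheta)\le2\sqrt2$.

By (a) for all nodes, and since $\rho_{\bar v}=\rho_v\le\rho_j$, replacing $\lambda$ by $X(z)$ moves each argument of $\gamma$ by at most $\rho_j(z)$. Each coefficient thus changes by at most $3\rho_j(z)$, which gives (d). ∎

### B.2 Proof of Lemma 3.2

Realize the data as $X(Z_0)$, and put $k=\lfloor\alpha(B+1)\rfloor$. Call $i\in\{0,\dots,B\}$ *extreme* if fewer than $k$ other indices $b$ satisfy $Z_b\succeq Z_i$. There are at most $k$ extreme indices, since a minimal one among $k+1$ indices is not extreme. Failure of the bound makes $0$ extreme. By exchangeability, this has probability at most $k/(B+1)\le\alpha$.

For $B=\infty$, failure implies $\mathbb P(Z\succeq Z_0\mid Z_0)\le\alpha$. Fix $\alpha'>\alpha$. On this event, the law of large numbers makes $0$ extreme at level $\alpha'$ for all large finite $B$. By Fatou's lemma the event has probability at most $\alpha'$. Let $\alpha'\downarrow\alpha$. ∎

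### B.3 Proof of Theorem 3.3

Fix a cell and drop its index. Unprimed quantities are evaluated at $z$, and primed ones at $z'$. Put
$$G'=G(\lambda,z'),\quad\hat G=G(X(z),z'),\quad c=9h^2,\quad s=\rho'/\sqrt c\ge1/3 .$$
The replicate count is $Y=n\tilde p=X-\hat G+\rho'^2(5+3s)^2$. By Lemma 3.1(c), $X-\hat G\ge-\rho'^2/2$, so $Y\ge c$. If $\lambda\le c$, take $\varphi=0$.

Now let $\lambda>c$, and put $t=\max(X,c)$ and $t'=\max(X',c)$. Parts (a) and (b) give
$$|\sqrt t-\sqrt\lambda|\le\rho,\qquad|\sqrt{t'}-\sqrt\lambda|\le\rho',\qquad t'\ge\lambda+G'-\rho'^2 .$$
Define $\varphi(z)=\log\{(\lambda+5\rho^2)/t\}$. We must prove
$$\frac Yt(\lambda+5\rho^2)\ \ge\ \frac{\lambda(\lambda+5\rho'^2)}{t'}.\tag{5}$$

**Right side.** We have $\sqrt{\lambda/t'}\le1+s$. Hence
$$\frac{\lambda^2}{t'}=2\lambda-t'+\frac{(\lambda-t')^2}{t'}\le\lambda-G'+\rho'^2+\rho'^2(2+s)^2 .$$
Adding $5\rho'^2\lambda/t'\le5\rho'^2(1+s)^2$, the right side of (5) is at most
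$$\lambda-G'+\rho'^2(10+14s+6s^2).\tag{6}$$

**Left side.** Put $A=\rho'^2(16+30s+9s^2)$, so that $A\ge27\rho'^2$. Since $X\ge t-c$ and $c\le9\rho'^2$, we have $Y\ge t-\hat G+A$. Also
$$|\hat G|\le\sqrt{2t}\,\rho'\le\sqrt{2tA/27}\le(t+A)/5,$$
so $Y\ge\frac45(t+A)$. Use the first lower bound on $Y$ with the term $\lambda$, and the second with the term $5\rho^2$. The left side of (5) is then at least
$$\lambda-\frac{\lambda\hat G}t+4\rho^2+AD,\qquad D=\frac{\lambda+4\rho^2}t .$$

By Cauchy–Schwarz, $t\le(\sqrt\lambda+\rho)^2\le\frac54(\lambda+4\rho^2)$, so $D\ge4/5$. Thus both $1$ and $\sqrt{\lambda/t}$ are at most $\sqrt{5D/4}$. By parts (c) and (d),
$$\Big|\frac{\lambda\hat G}t-G'\Big|\le\frac{|\hat G|\,|\lambda-t|}t+3\sqrt2\rho\rho'\le\sqrt2\rho\rho'\big(4+\sqrt{\lambda/t}\big)\le8\rho\rho'\sqrt D\le4\rho^2+4D\rho'^2 .$$
The left side of (5) is therefore at least
$$\lambda-G'+D(A-4\rho'^2)\ge\lambda-G'+\tfrac45\rho'^2(12+30s+9s^2).$$
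This exceeds (6), because $s\ge1/3$. ∎

### B.4 Proof of Theorem 3.4

The set $\mathcal A=\{u:F(pe^u)<F(p)\}$ is convex and does not contain $0$. Choose a unit vector $a_1$ with $a_1^\top u\le0$ on $\mathcal A$. Repeat this for $\mathcal A\cap a_1^\perp$ inside $a_1^\perp$, and continue. We obtain an orthonormal basis in which every $u\in\mathcal A$ is lexicographically negative.

Declare $z'\succeq z$ if $\varphi(z')-\varphi(z)$ is lexicographically nonnegative in this basis. This is a measurable total preorder. If $z'\succeq z$, then $\varphi(z')-\varphi(z)\notin\mathcal A$. Monotonicity and Theorem 3.3 give
$$F\big(\tilde p(X(z),z')\big)\ge F\big(pe^{\varphi(z')-\varphi(z)}\big)\ge F(p).$$
Apply Lemma 3.2 with $S=F(p)$. Its proof is unchanged if $F(p)=\infty$. ∎

### B.5 Proof of Theorem 3.5

Write $r=r(z)$, $r'=r(z')$, $X=X(z)$ and $S=\ell(\hat\theta-\theta^*)$. Sum Lemma 3.1 over the cells of each sample, using $\sum_j\sqrt{\mu_j}\le\sqrt{d_sn_s}$ for $\mu=X$ or $\lambda$. This gives
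$$\|\hat p-p\|\le2r,\qquad\|\hat p-p-W(\lambda,z)\|\le r^2,$$
$$\|W(X,z')\|\le\sqrt2r',\qquad\|W(X,z')-W(\lambda,z')\|\le3\sqrt2rr'.$$

Put $M_r=M(p,2r)$, which is nondecreasing in $r$. Define
$$T(z)=L(z)+9M_rr^2,\qquad L(z)=\ell\big(Df(p)W(\lambda,z)\big),$$
with $T=\infty$ if $M_r=\infty$. Order noise vectors lexicographically by $(T,r)$. By Lemma 3.2, it suffices to show that $z'\succeq z$ implies $R\ge S$.

Suppose $z'\succeq z$. If $M_r$ and $M_{r'}$ are finite, then $p,\hat p\in\mathcal D$ and $\theta^*=f(p)$. Taylor's theorem and the four bounds above give
$$S\le L(z)+3M_rr^2,\qquad\hat L\ge L(z')-5\sqrt2M_rrr'.$$
Together with $T(z')\ge T(z)$, these yield
$$\hat L-S\ge M_r(6r^2-5\sqrt2rr')-9M_{r'}r'^2.\tag{7}$$

**Case $r>2r'$.** If $T(z)=\infty$, then $z'\succeq z$ would force $r'\ge r$. So $M_{r'}\le M_r<\infty$. By (7),
$$\hat L-S\ge M_rr^2(6-5/\sqrt2-9/4)\ge0 .$$
Since $\hat p\in\mathcal D$, we have $R\ge\hat L\ge S$.

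**Case $r\le2r'$.** By Lemma 3.1(a), $p$ satisfies the constraints defining $U$, so $U\ge S$. This settles the cases $\hat p\notin\mathcal D$ and $I=\infty$.

Otherwise, the ball of radius $8r'$ about $\hat p$ contains the ball of radius $2\max(r,r')$ about $p$. Hence $M_r,M_{r'}\le\bar M(\hat p,8r')<\infty$. Since $6r^2-5\sqrt2rr'\ge-3r'^2$, inequality (7) gives $\hat L+I\ge S$. Both terms of the minimum in (2) are then at least $S$. ∎

### B.6 Proof of Corollary 3.6

The $1\to1$ norm of a matrix is at most its entrywise $\ell_1$ norm. In particular $\kappa\ge1$. On a ball of radius $t\le1/(2\kappa)$ about $(\hat C,\hat q)$, the Neumann series gives $\|C^{-1}\|_{1\to1}\le2\kappa$. The identity
$$\omega-\hat\omega=C^{-1}\{q-\hat q-(C-\hat C)\hat\omega\}$$
then gives $1+\|\omega\|_1\le2(1+\|\hat\omega\|_1)$. For directions $u=(u_C,u_q)$ and $v=(v_C,v_q)$,
$$Df[u]=C^{-1}(u_q-u_C\omega),\qquad D^2f[u,v]=-C^{-1}(u_CDf[v]+v_CDf[u]).$$
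Their norms are at most $4\kappa(1+\|\hat\omega\|_1)$ and $16\kappa^2(1+\|\hat\omega\|_1)$. Finally $\omega^*\in\Theta(C^*,q^*)$, so Theorem 3.5 applies. ∎

### B.7 Proof of Theorem 3.7

With probability tending to one, $\hat p$ lies in a small fixed neighborhood of $p$ on which $\sigma(\hat p)\asymp n^{-1/2}$. Condition on such data. All constants below are uniform on this neighborhood.

For $\|Z\|_2\le n^{1/9}$, Taylor's theorem for (1), or the bounds $\hat L\le R\le\hat L+I$ for (2), write the resampled value as
$$H(\hat p)+\sigma(\hat p)(N+\Delta),\qquad|\Delta|\le\varepsilon(1+\|Z\|_2)^4,\quad\varepsilon=O(n^{-1/2}).$$
Here $N=e^\top Z$ for a unit vector $e$ determined by the data. The excluded values of $Z$ have probability $O(n^{-1/2})$.

For $t$ in a bounded set, the distribution function of $N+\Delta$ thus differs from $\Phi(t)$ by at most
$$\mathbb P\{|N-t|\le\varepsilon(1+\|Z\|_2)^4\}+O(n^{-1/2}).$$
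The part of this event with $|N-t|>1$ has probability $O(\varepsilon)$, by Markov's inequality. On the remaining part, $|N-t|\le C\varepsilon(1+\|Z-Ne\|_2)^4$. Since $N$ has bounded density and is independent of $Z-Ne$, this also has probability $O(\varepsilon)$.

The $(1-\alpha)$-quantile of $N+\Delta$ is therefore $\zeta_\alpha+O(n^{-1/2})$. Multiply by $\sigma(\hat p)$. ∎

### B.8 Proofs of (3) and Theorem 3.8

Within a sample, $\sum_jG_j=0$. Also $\rho_j/h_j$ is an average of copies of $\beta=1+|N|/\sqrt2$, with $N$ standard normal. By Jensen's inequality, the expected padding of cell $j$ is at most
$$h_j^2\,\mathbb E\,\beta^2(5+\beta)^2=h_j^2(67.25+98/\sqrt\pi)<123h_j^2 .$$
This proves (3).

For Theorem 3.8, put $\Sigma=\sum_j\tilde p_j$. We may assume $\sup_p\mathbb E\Sigma<\infty$. Fix $p>0$. If $\mathbb E\log\tilde p_j<\log p_j$, the law of large numbers and a union bound over $b$ contradict the hypothesis. Hence $\mathbb E\log(\tilde p_j/p_j)\ge0$ for every $j$, and
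$$\mathbb E\,\mathrm{KL}(p\,\|\,\tilde p/\Sigma)=\mathbb E\log\Sigma-\sum_jp_j\,\mathbb E\log\frac{\tilde p_j}{p_j}\le\mathbb E\Sigma-1 .$$

Now give $p$ the uniform prior. The posterior is Dirichlet with parameters $a_j=X_j+1$, whose sum is $A=n+d$. The posterior mean minimizes the expected KL loss. With $\psi$ the digamma function, the minimum is
$$\sum_j\frac{a_j}A\{\psi(a_j+1)-\log a_j\}-\{\psi(A+1)-\log A\}.$$
The standard bounds $1/(2a+1)\le\psi(a+1)-\log a\le1/(2a)$, with $a_j\ge1$, show that this is at least $(d/3-1/2)/A$. ∎

### B.9 Proof of Corollary 3.9

The derivative of $\omega_k$ is $a^\top(u_q-u_C\omega^*)$, so its delta-method variance is $\sigma_k^2$. This is positive, because $q^*>0$ and $a^\top C^*=e_k^\top$ forces $a$ to be nonconstant. Theorem 3.7, applied to $\pm\omega_k$, gives length $2\zeta_{\delta/2}\sigma_k+O_P(1/n)$.

Each Clopper–Pearson interval has length $2\zeta_{\delta'/2}\{1+o_P(1)\}$ times the standard deviation of its proportion. Take the two opposite corners of the box that maximize and minimize the derivative above. With probability tending to one, both give positive solutions, which are feasible for MaC-LP. Their $k$th coordinates differ by $2\zeta_{\delta'/2}s_k\{1+o_P(1)\}$. The triangle inequality for standard deviations gives $s_k\ge\sigma_k$.

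In the example, $a=2Ke_k-\mathbf 1$ and $\sigma_k^2=8(K-1)/m$. The terms of $s_k$ with $i=k$ and $l\ne k$ sum to order $K/\sqrt m$. Finally, $\zeta_{\delta'/2}\asymp\sqrt{\log K}$. ∎

### B.10 Proof of Corollary 3.10

The function $\theta$ is nonincreasing and right-continuous, with $\theta(1)=0$. Let $\tau_0=\min\{\tau\in[0,1]:\theta(\tau)\le\epsilon\}$. Failure is the event $\hat\tau<\tau_0$.

For fixed $\tau<\tau_0$, the event $\hat\tau<\tau$ implies $\bar\theta(\tau)\le\epsilon<\theta(\tau)$. By Theorem 3.5, this has probability at most $\alpha$. Let $\tau\uparrow\tau_0$. ∎
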